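# Elimination Depth Determines the Regret of Nested Risk-Aware Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based reinforcement learning (PbRL) learns from comparisons of whole trajectories, so its rewards need not be sums over steps. Zhao et al. (2024) combined such rewards with nested quantile risk objectives. They stated a $\sqrt K$ regret bound over $K$ episodes that is polynomial in the horizon $H$ when states and features are visited often enough. We show that no algorithm achieves this bound, even when the states are fair coin flips, and we determine what replaces it.

Join two time steps when they interact, and let $T$ be the height of the elimination forest of this graph in time order. Let $g$ be the density of the quantile weighting. For interactions of bounded order and fully supported transitions, the minimax regret is

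$$\min_{1\le\lambda\le2}\Big[K\Big(\int_0^1 g^\lambda\Big)^{T}\Big]^{2/(2+\lambda)},$$

up to $\log K$ and polynomial factors in the problem size. This holds for every graph, every risk-averse Lipschitz weighting and every $K$. For CVaR at level $\alpha$ the rate is $\min\{K^{2/3},\sqrt{K/\alpha^T}\}$. In particular, polynomial $\sqrt K$ regret is possible exactly when $T=O(\log H)$. For additive rewards, we prove that a polynomial $\sqrt K$ bound does hold under state coverage alone.

## 1 Introduction

Reinforcement learning (RL) needs a reward signal, which is often hard to specify. PbRL asks instead which of two trajectories is better. Since the judgment concerns a whole trajectory, the reward behind it can couple different steps. A passenger dislikes abrupt changes of speed, and a reader dislikes an answer that contradicts an earlier one.

When safety matters, one can replace the mean by a *nested* objective, which applies a risk measure at every step. Such objectives can force regret exponential in $H$. For known additive rewards, Du et al. (2023) traced this to rare states: if every reachable state has probability at least $w$, the regret is a polynomial times $\sqrt{K/w}$. Zhao et al. (2024) introduced nested objectives for general trajectory rewards and stated a bound of the same kind. We ask how far such a guarantee can extend. There are three difficulties.

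**Covered states do not give covered histories.** With interacting steps, the optimal action depends on the past. A good policy may therefore take an action only on an exponentially rare history, and the nested objective may put all its weight on that history.

**Information has two prices.** The learner can wait for the rare history, which is free but slow. It can also take the action elsewhere, which is fast but costly. For a general weighting, the optimal rate combines both sources.

**Hard instances must respect the graph.** A matching lower bound has to single out histories by their likelihood ratio. This is a global quantity, while each reward term sees only two steps.

Our contributions are as follows.

1. We determine the minimax regret, up to polynomial factors, for every interaction graph and every risk-averse weighting (Theorems 4.1 and 4.3). The graph enters through one number, its elimination depth.
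2. We give two explicit instances that refute the nested regret bound of Zhao et al. (Theorem 4.5). In the second, the regret is linear for $2^H$ episodes.
3. We prove a $\sqrt{K/w}$ bound for additive rewards learned from comparisons, with no condition on feature coverage (Theorem 4.2).

## 2 Related Work

### 2.1 Reinforcement Learning from Preferences

Pacchiano et al. (2021) and Chen et al. (2022) prove risk-neutral $\sqrt K$ bounds for trajectory rewards. These depend on the dimension of the reward class, whichever steps interact. Both works, and Zhao et al. (2024), play the most uncertain pair among the plausibly optimal policies. We use the same rule.

Graph structure also appears in factored MDPs (Osband and Van Roy, 2014) and in graphical bandits, where Amin et al. (2011) use bounded treewidth to obtain a tractable algorithm. Our parameter is the height of the elimination tree from sparse matrix factorization (Liu, 1990). Its minimum over vertex orders is the tree-depth (Nešetřil and Ossona de Mendez, 2006). Our planning lemma is a form of variable elimination (Dechter, 1999).

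### 2.2 Reinforcement Learning with Risk Objectives

Static objectives are studied by Bastani et al. (2022), Wang et al. (2023) and, with corrupted comparisons, Ni and Lai (2026).

For nested CVaR, Du et al. (2023) obtain a polynomial times $\min\{w^{-1/2},\alpha^{-H/2}\}\sqrt K$, and their lower bounds use a rare state. We adapt their distorted visitation distribution. Xu et al. (2023) and Liang and Luo (2023) treat wider classes of nested risk measures, with bounds exponential in $H$. Chen et al. (2024) allow comparison feedback, with a factor of order $\alpha^{-H/2}$. These four works assume additive rewards. In our main lower bound the kernel is known and uniform, so no state is rare.

The exponent $2/3$ for costly information is familiar from partial monitoring (Cesa-Bianchi et al., 2006). Our lower bound also uses Cramér's exponential tilting.

## 3 Problem Set-up and Preliminary Analysis

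### 3.1 PbRL MDP

There are $S$ states, $A$ actions and $H\ge2$ steps. Write $z_h=(s_h,a_h)$, and let $z_0$ be a dummy symbol. At step $h$ the state $s_h$ is drawn from $P^\star_h(\cdot\mid z_{h-1})$, and the agent then chooses $a_h$. Policies are deterministic and history-dependent.

A trajectory $\xi=(z_1,\dots,z_H)$ has reward $r_\theta(\xi)=\langle\phi(\xi),\theta\rangle\in[0,1]$. The embedding $\phi$ is known and satisfies $\|\phi\|_2\le B$. The parameter lies in a known compact set $\Theta\subset\mathbb R^d$, on which $\|\theta\|_2\le\rho$. A *model* is a pair $M=(\theta,P)$, and the true model is $M^\star=(\theta^\star,P^\star)$.

In episode $k$ the learner, which may randomize, selects two policies $\pi_{1,k},\pi_{2,k}$. It observes their independent trajectories $\xi_{1,k},\xi_{2,k}$ and a bit

$$o_k\sim\mathrm{Ber}\big(\sigma(r_{\theta^\star}(\xi_{1,k})-r_{\theta^\star}(\xi_{2,k}))\big),$$

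where $\sigma$ is the logistic function. This is the protocol of Zhao et al., with their fixed initial state and their terminal state omitted. We allow the kernel to depend on $h$, but all our hard instances are time-homogeneous.

Let $\Gamma$ be a known graph on $\{1,\dots,H\}$, and fix an integer $D\ge2$.

**Assumption 3.1 ($\Gamma$-local models).** Every $r_\theta$ is a sum of terms, each depending only on $(z_h)_{h\in I}$ for a clique $I$ of $\Gamma$ with $|I|\le D$. The kernel $P_h$ may depend on $z_{h-1}$ only if $\{h-1,h\}$ is an edge.

Thus arbitrary Markov dynamics are allowed when $\Gamma$ contains all consecutive pairs.

**Definition 3.2 (Coverage).** An instance has *$w$-coverage* if, for every policy $\pi$, step $h$ and state $s$, the probability $\Pr^\pi(s_h=s)$ is zero or at least $w$. It has *$w$-full support* if every entry of $P^\star$ is at least $w$.

The first condition is the one used by Zhao et al. The second implies it.

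**Definition 3.3 (Elimination depth).** Call $u\le v$ an *ancestor* of $v$ if some path of $\Gamma$ joins $u$ to $v$ using only steps in $[u,H]$. Let $\mathrm{an}(v)$ be the set of ancestors of $v$, including $v$. The *elimination depth* is $T=\max_v|\mathrm{an}(v)|$.

### 3.2 Risk Measure

The weighting $G:[0,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $G(0)=0$ and $G(1)=1$. For a function $X$ of a state $s\sim p$, with quantile function $F_X^\dagger$, set

$$\Phi_p(X)=\int_0^1F_X^\dagger(\tau)\,dG(\tau),\qquad g=G',\qquad m_\lambda=\int_0^1g(\tau)^\lambda\,d\tau .$$

Then $L\ge1$, $m_1=1$, and $m_\lambda\ge1$ for $\lambda\ge1$. We call $G$ *risk-averse* if it is concave and is not the identity. CVaR at level $\alpha$ has $G(\tau)=\min\{\tau/\alpha,1\}$.

Under a fixed policy $\pi$, the states determine the trajectory. The *nested value* $V^\pi_M=V_0$ is given by

$$V_H=r_\theta(\xi),\qquad V_{h-1}(s_{1:h-1})=\Phi_{P_h(\cdot\mid z_{h-1})}\big(V_h(s_{1:h-1},\cdot)\big).$$

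Since $\Phi$ is monotone, backward induction gives an optimal policy. We break ties by a fixed order on actions and call the result the *greedy policy* $\pi_M$.

### 3.3 Objective

Let $\mathrm{gap}(\pi)=\max_{\pi'}V^{\pi'}_{M^\star}-V^\pi_{M^\star}$ and

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(\mathrm{gap}(\pi_{1,k})+\mathrm{gap}(\pi_{2,k})\big).$$

Our bounds are stated in terms of

$$R_K=\min_{1\le\lambda\le2}\big(K\,m_\lambda^T\big)^{2/(2+\lambda)}.\tag{1}$$

Note that $1\le R_K\le K^{2/3}$. We write $\iota=\log(2KHSA(1+B\rho))$.

## 4 Algorithm and Regret Bounds

### 4.1 Algorithm

Let $x_j=\phi(\xi_{1,j})-\phi(\xi_{2,j})$, and let $C$ be a sufficiently large absolute constant.

**Algorithm 1.** The input is an exploration length $n$. Let $\mathcal C_0$ be the model class. For $k=1,\dots,K$:

1. Compute $\hat\theta_k\in\arg\min_{\theta\in\Theta}\sum_{j<k}(\sigma(\langle x_j,\theta\rangle)-o_j)^2$.
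2. Let $n_{k,h}(z)$ count the earlier trajectories with $z_{h-1}=z$, and let $\hat P_{k,h}(\cdot\mid z)$ be their empirical law of $s_h$.
3. Let $\mathcal C_k$ consist of the models in $\mathcal C_{k-1}$ that satisfy
$$\sum_{j<k}\big(\sigma(\langle x_j,\theta\rangle)-\sigma(\langle x_j,\hat\theta_k\rangle)\big)^2\le Cd\iota$$
and, for all $h$ and $z$,
$$n_{k,h}(z)\,\|P_h(\cdot\mid z)-\hat P_{k,h}(\cdot\mid z)\|_1^2\le CS\iota .$$
4. If $k\le n$ or $\mathcal C_k$ is empty, play two independent, uniformly random action sequences.
5. Otherwise let $\Pi_k=\{\pi_M:M\in\mathcal C_k\}$. Play the pair that maximizes $V_M^{\pi_1}-V_M^{\pi_2}$ over $\pi_1,\pi_2\in\Pi_k$ and $M\in\mathcal C_k$.

**The two changes to RA-PbRL.** First, only greedy policies are candidates. Their action at step $h$ depends on at most $T$ states (Lemma A.3), which limits the change of measure in the analysis. Second, the initial phase bounds the estimation error in the supremum norm. Later episodes bound it in $L^2$ under the policies played, and the exponent $\lambda$ in (1) interpolates between these two bounds.

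### 4.2 Analysis

**Theorem 4.1 (Regret upper bound).** Suppose Assumption 3.1 holds and the instance has $w$-full support. For every weighting $G$, Algorithm 1 with $n=\lceil R_K\rceil$ satisfies

$$\mathbb E\,\mathrm{Reg}(K)=O\Big(LH\,(3HA/w)^D\,(d+S\sqrt{AH})\,\iota\cdot R_K\Big).$$

**Theorem 4.2 (Additive rewards).** Suppose every $r_\theta$ has the form $\sum_hr_{\theta,h}(z_h)$. Let the kernel be arbitrary, and suppose the instance has $w$-coverage. For every weighting $G$, Algorithm 1 with $n=0$ satisfies

$$\mathbb E\,\mathrm{Reg}(K)=O\Big(LH\,(d+S\sqrt{AH})\,\iota\,\sqrt{m_2K/w}\Big).$$

Both proofs are in Appendix B. Our main result is that $R_K$ cannot be improved on any graph.

**Theorem 4.3 (Regret lower bound).** Let $G$ be risk-averse. For every $\Gamma$ and every $K$ there are two $\Gamma$-local instances such that every learner, on one of them, has

$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{c_G\,R_K}{H\,T^5\log(2T)}.$$

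In both instances the states are independent and uniform, and only pairs of steps interact. They have $d=2$, $S=O(T)$ and $A=O(T^5\log^2(2T))$. The constant $c_G>0$ and the implied constants depend only on $G$.

The proof is in Appendix C.2. The rewards make the agent compute a log-likelihood ratio with its actions, passing partial sums along the graph. Pairwise terms cannot directly check a sum with many inputs. We instead place a fair bet on the error in the sum, so a risk-averse agent loses value whenever it reports a wrong sum.

**Corollary 4.4 (Minimax rate and dichotomy).** Fix $D$, a risk-averse $G$, and a sufficiently large constant $C'$. Consider the $\Gamma$-local instances with $w$-full support and $S,A,d,1/w,B\rho\le H^{C'}$. Their minimax expected regret lies between $H^{-O(1)}R_K$ and $H^{O(1)}\log(2K)R_K$. For a sequence of graphs indexed by $H$:

- If $T=O(\log H)$, regret $H^{O(1)}\sqrt K\log(2K)$ is achievable.
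- Otherwise, no bound $H^{O(1)}K^{2/3-\varepsilon}$ holds for any $\varepsilon>0$.

The proof is in Section 5.2. For CVaR, much smaller instances already show the obstruction.

**Theorem 4.5 (Two small instances).** Consider nested CVaR at level $1/2$. For every $H\ge2$ and every $K$, the following pairs of instances exist, each with a known kernel and $d=2$.

(a) The states are fair coin flips, $A=3$, and only consecutive steps interact. Every learner has expected regret at least $\frac1{16H}\min\{K^{2/3},\sqrt{2^HK}\}$ on one of the pair.

(b) There are three states and two actions, with $\frac1{6H}$-coverage. The reward depends only on $(z_1,z_H)$. Every learner has expected regret at least $\frac18\min\{K,\sqrt{2^HK}\}$ on one of the pair.

In both cases $\|\theta^\star\|_2=1$, and every feature lies in $[1/4,1/2]$ on every trajectory.

The proof is in Appendix C.1. Part (b) shows that full support cannot be weakened to coverage in Theorem 4.1. It also shows that additivity cannot be dropped from Theorem 4.2.

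**Remark 4.6.** Theorem 4.1 of Zhao et al. involves $w$ and the smallest probability that a feature is nonzero. In part (a) these equal $1/2$ and $1$. With failure probability $1/K$, their bound gives expected regret $\tilde O(H^{3/2}\sqrt K)$, even if its second term is multiplied by $\sqrt K$. At $K=8^H$ this is exponentially smaller than our lower bound $4^H/(16H)$. One step that fails is their Lemma D.2, which bounds the error of each weight using only the number of episodes in which its feature is nonzero.

## 5 Examples

### 5.1 Interaction graphs

| Interacting steps | $T$ | $R_K$ for CVaR at a fixed level $\alpha<1$ |
|---|---|---|
| $h$ with $h+H/2$ | $2$ | $\Theta(\sqrt K)$ |
| the first step with every other | $2$ | $\Theta(\sqrt K)$ |
| the last step with every other | $H$ | $\min\{K^{2/3},\sqrt{K/\alpha^H}\}$ |
| $h$ with $h+1$ | $H$ | $\min\{K^{2/3},\sqrt{K/\alpha^H}\}$ |
| $h$ with $h+m$ | $\lceil H/m\rceil$ | $\min\{K^{2/3},\sqrt{K/\alpha^{\lceil H/m\rceil}}\}$ |

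All five graphs are forests, so treewidth does not predict the rate. Memory does not predict it either: the first reward must remember $H/2$ steps and is easy, while the fourth remembers one step and is hard. The second and third graphs differ only by reversing time.

### 5.2 Quantile weightings

Let $\psi(\lambda)=\log m_\lambda$ and $\chi(\lambda)=(2+\lambda)\psi'(\lambda)-\psi(\lambda)$. The derivative in $\lambda$ of the expression in (1) has the sign of $T\chi(\lambda)-\log K$. Also $\chi'=(2+\lambda)\psi''\ge0$. This gives three regimes.

- If $\log K\le T\chi(1)$, then $R_K=K^{2/3}$. Here $\chi(1)=3\int g\log g$, which is positive for risk-averse $G$.
- If $\log K\ge T\chi(2)$, then $R_K=\sqrt{Km_2^T}$.
- In between, the minimizer solves $T\chi(\lambda)=\log K$.

For CVaR, $\chi\equiv3\log(1/\alpha)$ and the middle regime is empty. For $G(\tau)=2\tau-\tau^2$, the mean of the worse of two draws, $m_\lambda=2^\lambda/(1+\lambda)$. Its middle regime runs from about $K=e^{0.58T}$ to about $K=e^{1.15T}$.

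*Proof of Corollary 4.4.* The two-sided bound combines Theorems 4.1 and 4.3. If $T=O(\log H)$, take $\lambda=2$ in (1). Conversely, take $K=\lfloor e^{T\chi(1)}\rfloor$, so that $R_K=K^{2/3}$. A bound $H^{O(1)}K^{2/3-\varepsilon}$ then forces $K^\varepsilon\le H^{O(1)}$, and hence $T=O(\log H)$. ∎

## 6 Conclusion

Under a nested risk objective, frequent visits to all states do not make trajectory rewards easy to learn. The regret is governed by the elimination depth of the interactions and by the moments of order 1 to 2 of the quantile density.

Our results have four limitations. (1) The upper and lower bounds differ by polynomial factors, which we have not optimized. (2) Algorithm 1 is not shown to be computationally efficient. (3) The lower bound needs concavity, so the rate for other weightings remains open. (4) The polynomial in Theorem 4.1 has degree growing with $D$.

## Appendix A: Structure of the Nested Objective

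**Lemma A.1.** (i) If $\{u,v\}$ is an edge and $u<v$, then $u\in\mathrm{an}(v)$. (ii) If $u\in\mathrm{an}(v)$, then $\mathrm{an}(u)=\mathrm{an}(v)\cap[1,u]$.

*Proof.* Part (i) is immediate. For (ii), let $x\le u$. The steps $u$ and $v$ are connected within $[x,H]$. So $x$ is connected to one of them there exactly when it is connected to the other. ∎

**Lemma A.2 (One step).** Let $X,X'$ take values in $[0,1]$.

(i) $|\Phi_p(X)-\Phi_{p'}(X)|\le L\|p-p'\|_1$.

(ii) There is a probability vector $q\ll p$ such that
$$\Phi_p(X)-\Phi_p(X')=\langle q,X-X'\rangle,\qquad \mathbb E_p(q/p)^\lambda\le m_\lambda\quad\text{for all }\lambda\ge1 .$$
It can be chosen to be unchanged when constants are added to $X$ or $X'$.

*Proof.* Part (i) follows from $\Phi_p(X)=\int_0^1[1-G(p(X\le x))]\,dx$.

For (ii), sort the states by $X_t=X'+t(X-X')$, breaking ties by a fixed order. Lay them out in this order as consecutive intervals of lengths $p(s)$ in $[0,1]$. Let $q_t(s)$ be the integral of $g$ over the interval of $s$. Then $\Phi_p(X_t)=\langle q_t,X_t\rangle$, and Jensen's inequality gives $\mathbb E_p(q_t/p)^\lambda\le m_\lambda$.

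The vector $q_t$ is piecewise constant in $t$, and $\Phi_p(X_t)$ is continuous in $t$. Hence $q=\int_0^1q_t\,dt$ satisfies the identity. It satisfies the moment bound by convexity. Adding constants changes none of the orders. ∎

**Lemma A.3 (Locality).** Under Assumption 3.1, let $\pi$ be the greedy policy of any model in the class.

(i) Under $\pi$, the action $a_h$ is a function of $s_{\mathrm{an}(h)}$.

(ii) In every model of the class, the value $V_h$ of $\pi$ has the form $F(s_{\mathrm{an}(h)})+F'(s_{1:h-1})$. So does $\mathbb E^\pi[f\mid s_{1:h}]$, for any difference $f$ of two rewards in the class.

*Proof.* Call a function of $z_{1:h}$ *split* if it equals a constant plus $\sum_{v\le h}F_v(z_{\mathrm{an}(v)})$. By Lemma A.1(i), each clique lies in the ancestor set of its last element. So rewards and their differences are split.

In a split function, only $F_h$ involves $z_h$. Maximizing over $a_h$, and applying $\Phi$ or an expectation over $s_h$, commute with adding constants. These operations therefore act on $F_h$ alone.

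The law of $s_h$ depends only on $z_{\mathrm{an}(h)\setminus\{h\}}$, so the result is a function of those coordinates. By Lemma A.1(ii), the set $\mathrm{an}(h)\setminus\{h\}$ is empty or is the ancestor set of its largest element. Thus one step of backward induction preserves split functions.

It follows that the greedy action depends only on $s_h$ and $z_{\mathrm{an}(h)\setminus\{h\}}$. Forward induction and Lemma A.1(ii) give (i). After substituting $\pi$, each $z_{\mathrm{an}(v)}$ is a function of $s_{\mathrm{an}(v)}$. The same backward induction, without the maximization, gives (ii). ∎

For a model $M=(\theta,P)$, write

$$f=r_\theta-r_{\theta^\star},\qquad t_h(z)=\|P_h(\cdot\mid z)-P_h^\star(\cdot\mid z)\|_1 .$$

**Lemma A.4 (Change of measure).** Let $\pi$ be the greedy policy of any model in the class. Take expectations and norms under $\pi$ and $P^\star$. Put $f_h=\mathbb E^\pi[f\mid s_{1:h}]$ and $X_h=|f_h-f_{h-1}|+Lt_h(z_{h-1})$. Then, with $\eta=2/\lambda-1$,

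$$\big|V^\pi_M-V^\pi_{M^\star}-\mathbb E^\pi f\big|\le\kappa^{1/\lambda}\sum_{h=1}^H\|X_h\|_\infty^{\eta}\,\|X_h\|_2^{1-\eta}.$$

Under Assumption 3.1 this holds for every $\lambda\in[1,2]$ with $\kappa=m_\lambda^T$. In the setting of Theorem 4.2 it holds with $\lambda=2$ and $\kappa=m_2/w$.

*Proof.* Let $V_h$ and $V_h^\star$ be the values of $\pi$ in $M$ and $M^\star$. At each history, use Lemma A.2(i) to replace $P_h$ by $P_h^\star$, and then apply Lemma A.2(ii). This gives

$$V_{h-1}-V^\star_{h-1}=\langle q_h,V_h-V_h^\star\rangle+\delta_h,\qquad|\delta_h|\le Lt_h(z_{h-1}).$$

Let $Q$ be the law of the states with conditional laws $q_h$. Unrolling the recursion gives $V_0-V_0^\star=\mathbb E_Qf+\sum_h\mathbb E_Q\delta_h$. Since $f-\mathbb E^\pi f=\sum_h(f_h-f_{h-1})$, the left side of the lemma is at most $\sum_h\mathbb E_QX_h$.

*Local case.* By Lemma A.3, $X_h$ is a function of $s_{\mathrm{an}(h)}$. Both $q_h$ and the true law of $s_h$ depend only on $s_{\mathrm{an}(h)\setminus\{h\}}$. The set $\mathrm{an}(h)$ contains the ancestors of all its members. So under either law, the marginal of $s_{\mathrm{an}(h)}$ is the product of the conditional laws at these steps. Integrating from the last step backwards shows that the likelihood ratio of the two marginals has $\lambda$-th moment at most $m_\lambda^{T}$.

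*Additive case.* Greedy policies are Markov. Each of $V_h$, $V_h^\star$ and $f_h$ is a function of $s_h$ plus a function of $s_{1:h-1}$. Hence $q_h$ depends only on $s_{h-1}$, and $X_h$ only on $(s_{h-1},s_h)$. The likelihood ratio of this pair has second moment at most

$$m_2\sum_{s}\frac{Q(s_{h-1}=s)^2}{\Pr^\pi(s_{h-1}=s)}\le\frac{m_2}w,$$

where the sum is over states of positive probability. For $h=1$ the bound is simply $m_2$.

In both cases, Hölder's inequality gives $\mathbb E_QX_h\le\kappa^{1/\lambda}\|X_h\|_{\lambda/(\lambda-1)}$. Finally, $\|X_h\|_{\lambda/(\lambda-1)}\le\|X_h\|_\infty^\eta\|X_h\|_2^{1-\eta}$. ∎

## Appendix B: Regret Upper Bound for Algorithm 1

### B.1 Estimation error

Let $I_k=\mathbf 1\{M^\star\in\mathcal C_k\}$. For two trajectories $\xi,\xi'$, define

$$U_k(\xi,\xi')=\max_{M\in\mathcal C_k}\Big\{(f(\xi)-f(\xi'))^2+\sum_h\big(t_h(z_{h-1})^2+t_h(z'_{h-1})^2\big)\Big\},$$

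with an empty maximum equal to zero. Both $I_k$ and $U_k$ are nonincreasing in $k$ and are determined before episode $k$. Let $e_k^2$ be the conditional expectation of $U_k(\xi_{1,k},\xi_{2,k})$ given the earlier episodes.

**Lemma B.1.** We have $\Pr(I_K=0)\le1/K$. Moreover $\sum_k\mathbb E[I_ke_k^2]\le\beta$, where $\beta=O((d^2+HS^2A)\iota^2)$.

*Proof.* The functions $x\mapsto\sigma(\langle x,\theta\rangle)$ have log covering number $O(d\iota)$ at scale $1/K$. The first claim follows from Lemmas D.1 and D.2, with a union bound over $h$, $z$ and the sample size.

Put $\Sigma_k=\rho^{-2}\mathrm{Id}+\sum_{j<k}x_jx_j^\top$. On $[-1,1]$ we have $\sigma'\ge1/6$. So when $I_k=1$, every model in $\mathcal C_k$ satisfies $\|\theta-\theta^\star\|_{\Sigma_k}^2=O(d\iota)$. The reward part of $U_k(\xi_{1,k},\xi_{2,k})$ is at most 4, and is therefore $O(d\iota)\min\{1,\|x_k\|^2_{\Sigma_k^{-1}}\}$. By Lemma D.3 these terms sum to $O(d^2\iota^2)$.

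When $I_k=1$, we also have $t_h(z)^2=O(S\iota/\max\{1,n_{k,h}(z)\})$. Each pair $(h,z)$ occurs at most twice per episode, so its total contribution is $O(S\iota^2)$. Thus $\sum_kI_kU_k(\xi_{1,k},\xi_{2,k})\le\beta$ on every sample path. Take expectations. ∎

Let $\bar e$ be the maximum over $M\in\mathcal C_{n+1}$ of $\max\{\max f-\min f,\ \max_{h,z}t_h(z)\}$.

**Lemma B.2.** In the setting of Theorem 4.1, $\mathbb E[I_{n+1}\bar e^2]\le c_D^2\beta/n$, where $c_D=2(3HA/w)^D$.

*Proof.* Under uniform actions, $(z_h)$ is a Markov chain whose transition probabilities are at least $\nu=w/A$. Given all other coordinates, each value of $z_u$ therefore has probability at least $\nu^2$.

Fix a trajectory $\xi^0$. Let $O_u$ be the operator that overwrites the $u$-th argument of a function with $z^0_u$. By the previous paragraph, its norm on $L^2$ is at most $1/\nu$. Expand

$$\prod_uO_u=\sum_{I\subseteq[H]}\ \prod_{u\in I}(O_u-\mathrm{Id}),$$

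and apply both sides to $f-\mathbb Ef$. The terms with $|I|>D$ vanish, because each summand of $f$ involves at most $D$ coordinates. Taking $L^2$ norms gives

$$|f(\xi^0)-\mathbb Ef|\le\sum_{j\le D}\binom Hj(2/\nu)^j\sqrt{\operatorname{Var}f}\le(3H/\nu)^D\sqrt{\operatorname{Var}f}.$$

Also $\nu\,t_h(z)^2\le\mathbb E\,t_h(z_{h-1})^2$ for every $z$. For $k\le n$ we have $\mathcal C_{n+1}\subseteq\mathcal C_k$, so $\bar e^2\le c_D^2e_k^2$. Average over $k\le n$ and use Lemma B.1. ∎

### B.2 Proof of Theorems 4.1 and 4.2

Fix $k>n$ with $I_k=1$, and write $\pi_1,\pi_2$ for the policies played. Put $\mathrm{diff}(M)=V_M^{\pi_1}-V_M^{\pi_2}$. For $M\in\mathcal C_k$, independence of the two trajectories gives

$$\operatorname{Var}^{\pi_1}f+\operatorname{Var}^{\pi_2}f+(\mathbb E^{\pi_1}f-\mathbb E^{\pi_2}f)^2\le e_k^2 .$$

The increments $f_h-f_{h-1}$ are orthogonal, and $\|t_h(z_{h-1})\|_2\le e_k$ under either policy. Hence $\|X_h\|_2\le2Le_k$ and $\|X_h\|_\infty\le2L\bar e$. Also $|\mathbb E^{\pi_1}f-\mathbb E^{\pi_2}f|\le\min\{\bar e,e_k\}$. Lemma A.4, applied to both policies, yields

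$$|\mathrm{diff}(M)-\mathrm{diff}(M^\star)|\le5HL\,\kappa^{1/\lambda}\,\bar e^{\,\eta}e_k^{1-\eta}.\tag{2}$$

Let $M$ attain the maximum in step 5 of the algorithm. Since $M^\star\in\mathcal C_k$ and $\pi_{M^\star}\in\Pi_k$, both gaps are at most $\mathrm{diff}(M)$. The policy $\pi_2$ is optimal for some $M'\in\mathcal C_k$, so $\mathrm{diff}(M')\le0$. The regret of the episode is thus at most $2(\mathrm{diff}(M)-\mathrm{diff}(M'))$, which is at most four times the right side of (2). Therefore

$$\mathbb E\,\mathrm{Reg}(K)\le2n+2+20HL\,\kappa^{1/\lambda}\sum_{k>n}\mathbb E\big[I_k\bar e^{\,\eta}e_k^{1-\eta}\big].\tag{3}$$

For Theorem 4.2 we have $n=0$ and $\eta=0$. By Lemma B.1 the sum is at most $\sqrt{\beta K}$, which proves the theorem.

For Theorem 4.1, let $\lambda$ attain the minimum in (1). By Hölder's inequality and Lemmas B.1 and B.2, the sum in (3) is at most

$$(c_D^2\beta/n)^{\eta/2}\cdot K(\beta/K)^{(1-\eta)/2}\le c_D\sqrt\beta\,K^{1/\lambda}n^{1/2-1/\lambda}.$$

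Now $(K\kappa)^{1/\lambda}=R_K^{1/\lambda+1/2}$ and $n\ge R_K$. So $\mathbb E\,\mathrm{Reg}(K)\le2n+2+20HLc_D\sqrt\beta\,R_K$. ∎

## Appendix C: Lower Bound of the Regret

Each construction has one known kernel and two rewards $r_+,r_-$. We use the embedding $\phi=(r_+,r_-)$ with $\Theta=\{(1,0),(0,1)\}$. Subscripts $\pm$ refer to the two instances.

**Lemma C.1 (Two-point bound).** Suppose $\epsilon^2KJ\le1/2$, and every policy satisfies

$$\mathrm{gap}_+(\pi)+\mathrm{gap}_-(\pi)\ge\Delta,\qquad\mathbb E^\pi(r_+-r_-)^2\le\epsilon^2\big(J+\mathrm{gap}_+(\pi)/\zeta\big).$$

Then every learner has $\max_\pm\mathbb E_\pm\mathrm{Reg}_\pm(K)\ge\min\{K\Delta/2,\ \zeta/\epsilon^2\}$.

*Proof.* We may assume $\mathbb E_+\mathrm{Reg}_+\le\zeta/\epsilon^2$. For the logistic link, $\mathrm{KL}(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b)))\le(a-b)^2/8$. By the chain rule, the KL divergence between the two laws of the transcript is at most

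$$\frac14\sum_{k}\sum_{i=1}^2\mathbb E_+\big(r_+(\xi_{i,k})-r_-(\xi_{i,k})\big)^2\le\frac{\epsilon^2}4\Big(2KJ+\frac{\mathbb E_+\mathrm{Reg}_+}\zeta\Big)\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. On every transcript, $\mathrm{Reg}_++\mathrm{Reg}_-\ge2K\Delta$. Integrating against the minimum of the two laws gives $\mathbb E_+\mathrm{Reg}_++\mathbb E_-\mathrm{Reg}_-\ge K\Delta$. ∎

### C.1 Proof of Theorem 4.5

With two equally likely successors, CVaR at level $1/2$ is the smaller of the two values. Put $J=2^{-H}$.

**Instance (a).** The states are independent fair bits, and the actions are $0$, $+$ and $-$. Rule $h$ says:

> $a_h\ne0$ if and only if $s_h=1$ and $a_{h-1}\ne0$.

For $h=1$, the condition on $a_0$ is dropped. Let $\zeta=1/(8H)$, let $\epsilon=\zeta\min\{K^{-1/3},(KJ)^{-1/2}\}$, and set

$$r_\pm=\tfrac12-\zeta\cdot\#\{\text{broken rules}\}-\epsilon\,\mathbf 1\{a_H=\mp\}.$$

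The value of a policy is its smallest reward over all $2^H$ state sequences, and the optimal value is $1/2$.

A policy that breaks a rule on some sequence has both gaps at least $\zeta$. Any other policy has $a_H\ne0$ exactly on the all-ones sequence. Its two gaps then sum to $\epsilon$, and $\mathbb E^\pi(r_+-r_-)^2=\epsilon^2J$. So Lemma C.1 applies with $\Delta=\epsilon$. Since $\zeta/\epsilon^2\ge K^{2/3}$, it gives the lower bound $K\epsilon/2$, as claimed.

**Instance (b).** The states are $0,1,2$, and $s_1$ is uniform on $\{0,1\}$. The actions $+$ and $-$ do not affect transitions.

- State 0 moves to state 1 with probability $1/H$, and otherwise stays.
- State 1 moves to state 2 with probability $1/2$, and otherwise stays.
- State 2 is absorbing.

At every step, state 0 has probability at least $1/(2e)$, and state 1 has probability at least $1/(2eH)$. State 2 has probability zero at step 1 and at least $1/4$ later. This is $\frac1{6H}$-coverage.

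Let $\epsilon=\frac14\min\{1,(KJ)^{-1/2}\}$ and $r_\pm=\frac12-\epsilon\,\mathbf 1\{s_1=s_H=1,\ a_H=\mp\}$. The event $s_1=s_H=1$ occurs only on the all-ones sequence, which has probability $J$. The nested value equals the reward on that sequence. So Lemma C.1 applies with $\Delta=\epsilon$ and arbitrarily large $\zeta$. ∎

### C.2 Proof of Theorem 4.3

The next lemma is where the range $1\le\lambda\le2$ enters the lower bound.

**Lemma C.2.** Let $Y=c\,Y_1\cdots Y_T$ with $c>0$. Suppose the $Y_j$ are independent and take finitely many positive values, and any two values of the same $Y_j$ have ratio at most $\Lambda$. Then

$$\mathbb E\min\{Y,Y^2\}\ge\frac1{4T\Lambda}\min_{1\le\lambda\le2}\mathbb EY^\lambda .$$

*Proof.* Let $\mathbb P_\lambda$ be the law with density $Y^\lambda/\mathbb EY^\lambda$. The factors remain independent under it. If $\mathbb P_1(Y\ge1)\ge1/2$, the left side is at least $\mathbb EY/2$. If $\mathbb P_2(Y\ge1)\le1/2$, it is at least $\mathbb EY^2/2$.

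Otherwise, by continuity, $\mathbb P_\lambda(Y\ge1)=1/2$ for some $\lambda\in(1,2)$. Draw two independent vectors of factors from $\mathbb P_\lambda$, and turn the first into the second one coordinate at a time. With probability $1/4$, the product starts below 1 and ends at or above 1. In that case one of the $T$ vectors produced has $1\le Y\le\Lambda$.

Each of these vectors has law $\mathbb P_\lambda$, so $\mathbb P_\lambda(1\le Y\le\Lambda)\ge1/(4T)$. On this event, $\min\{Y,Y^2\}=Y\ge Y^\lambda/\Lambda$. ∎

**Step 1: a tree inside $\Gamma$.** Choose $v_T$ with $\mathrm{an}(v_T)=\{v_1<\dots<v_T\}$. Let $C_j$ be the component of $v_j$ in the subgraph induced on $[v_j,H]$.

For $j<T$, let $C'$ be the component of $C_j\setminus\{v_j\}$ that contains $v_T$. It is a component of the subgraph induced on $[v_j+1,H]$. Its smallest element is an ancestor of $v_T$, and it contains every ancestor of $v_T$ later than $v_j$. Hence $C'=C_{j+1}$.

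Define blocks $\mathcal B_j=C_j\setminus C_{j+1}$ for $j<T$, and $\mathcal B_T=C_T$. Every component of $C_j\setminus\{v_j\}$ contains a neighbour of $v_j$. So the blocks are disjoint and connected, with $\min\mathcal B_j=v_j$. For the same reason, when $j<T$ the step $v_j$ has a neighbour $u_j\in C_{j+1}$.

Let $\mathrm{par}(j)>j$ be the index of the block containing $u_j$. The map $\mathrm{par}$ defines a tree on $\{1,\dots,T\}$ with root $T$. The *last child* of a node is its child of largest index.

**Step 2: the states.** Let $S=2\lceil L^2T\rceil$. All states are drawn independently from the uniform law $\mathbf u$ on $\{1,\dots,S\}$. Put $q_s=G(s/S)-G((s-1)/S)$. By concavity, $q_s$ is nonincreasing in $s$.

Let $\mathcal Q$ be the convex hull of the permutations of $q$, which contains $\mathbf u$. The rearrangement inequality gives $\Phi_{\mathbf u}(X)=\min_{p\in\mathcal Q}\langle p,X\rangle$. By backward induction,

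$$V^\pi\le\mathbb E_Q\,r\quad\text{for every law }Q\text{ whose one-step conditional laws lie in }\mathcal Q.\tag{4}$$

Let $\mathrm{sg}(s)=1$ for $s\le S/2$, and $\mathrm{sg}(s)=-1$ otherwise. Its mean is $0$ under $\mathbf u$. Its mean is $c_0$ under $q$ and $-c_0$ under the reversal of $q$, where $c_0=2G(1/2)-1$. Risk aversion gives $0<c_0\le1$.

Define

$$\mu=\Big(1-\frac1{2T}\Big)q+\frac1{2T}\mathbf u\in\mathcal Q,\qquad\ell(s)=\lfloor T\log(S\mu_s)\rfloor,$$

$$W=\exp\Big(\frac1T\sum_{j=1}^T\ell(s_{v_j})\Big),\qquad Y=\frac W{\sqrt{R_K}},\qquad J=\mathbb E\min\{Y,Y^2\}.$$

We now bound $J$ from below. Since $g$ is nonincreasing, $g\le Sq_{s-1}$ on $((s-1)/S,s/S)$ for $s\ge2$. Hence, for $\lambda\in[1,2]$,

$$\frac1S\sum_s(Sq_s)^\lambda\ge m_\lambda-\frac{L^2}S\ge\Big(1-\frac1{2T}\Big)m_\lambda .$$

Also $e^{\ell(s)/T}\ge e^{-1/T}(1-\frac1{2T})Sq_s$. Therefore

$$\mathbb EW^\lambda\ge e^{-2}\Big(1-\frac1{2T}\Big)^{3T}m_\lambda^T\ge\frac{m_\lambda^T}{60}.$$

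By (1), $Km_\lambda^T\ge R_K^{1+\lambda/2}$. So $\mathbb EY^\lambda\ge R_K/(60K)$ for every $\lambda\in[1,2]$. As $1/(2T)\le S\mu_s\le L$, Lemma C.2 applies with $\Lambda=6LT$ and gives

$$KJ\ge R_K/Z,\qquad Z=1440LT^2 .\tag{5}$$

**Step 3: actions and rewards.** Let $N=T\lceil T\log(2LT)\rceil$, which bounds the absolute value of any sum of at most $T$ values of $\ell$. An action is a tuple

$$a=(\hat s,x,y,b)\in\{1,\dots,S\}\times\{-N,\dots,N\}^2\times\{+,-\}.$$

Here $\hat s$ reports a state, $x$ reports a sum over a subtree, $y$ reports a sum over siblings, and $b$ guesses the instance. We impose three kinds of rules.

- **(R1)** Actions agree along each edge of a fixed spanning tree of each block.
- **(R2)** $\hat s_{v_j}=s_{v_j}$ for each $j$.
- **(R3)** If $j$ is a leaf, $x_{v_j}=\ell(\hat s_{v_j})$. If $j$ has last child $i$, then $x_{u_i}=\ell(\hat s_{u_i})+y_{v_i}$.

There are at most $2H$ rules, and each involves one step or one edge of $\Gamma$. Let $\mathrm{Viol}$ be the number of broken rules.

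For $i<T$, let $\tilde x_i=x_{v_i}-y_{v_i}$ if $i$ is a last child, and $\tilde x_i=x_{v_i}$ otherwise. Define

$$\delta_j=\sum_{i:\,\mathrm{par}(i)=j}\tilde x_i,\qquad\mathrm{Bet}=\sum_{i<T}\mathrm{sg}(\hat s_{u_i})\,\tilde x_i,\qquad\mathrm{Bet}^\circ=\sum_j\mathrm{sg}(s_{v_j})\,\delta_j .$$

The integer $\delta_j$ is the error in the sum announced by the last child of $j$. It is determined before $s_{v_j}$ is drawn.

Both $\mathrm{Bet}$ and $\mathrm{Bet}^\circ$ are at most $2NT$ in absolute value, and they are equal when $\mathrm{Viol}=0$. Hence

$$\mathrm{Bet}-(4NT+1)\mathrm{Viol}\le\mathrm{Bet}^\circ-\mathbf 1\{\mathrm{Viol}>0\}.\tag{6}$$

Let $\gamma=1/(96NTH)$, $\zeta=c_0\gamma$ and $\epsilon=\zeta/\sqrt{1+KJ}$. The rewards are

$$r_\pm=\frac12+\gamma\big(\mathrm{Bet}-(4NT+1)\mathrm{Viol}\big)-\epsilon\min\Big\{1,\frac{e^{x_{v_T}/T}}{\sqrt{R_K}}\Big\}\mathbf 1\{b_{v_T}=\mp\}.$$

Each summand involves one step or one edge, so both rewards are $\Gamma$-local. The last two terms are each at most $1/8$ in absolute value, so $r_\pm\in[1/4,3/4]$. The number of actions is $2S(2N+1)^2$.

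**Step 4: honest trajectories.** Call a trajectory *honest* if $\mathrm{Viol}=0$ and every $\delta_j=0$. On an honest trajectory,

$$x_{v_j}=\ell(s_{v_j})+\sum_{\mathrm{par}(i)=j}x_{v_i}\quad\text{for all }j.$$

So $x_{v_T}=\sum_j\ell(s_{v_j})$, and $r_\pm=\frac12-\epsilon\min\{1,Y\}\mathbf 1\{b_{v_T}=\mp\}$.

The following policy is always honest. At step $v_j$, it reports $s_{v_j}$ and sets $x$ to the sum of $\ell(s_{v_i})$ over the subtree of $j$. It sets $y$ to the sum of these subtree sums over $j$ and its smaller siblings. It then repeats this action throughout $\mathcal B_j$. Only states already observed are used. With the correct guess, this policy has constant reward $1/2$. Hence $\mathrm{gap}_\pm(\pi)\ge\frac12-V_\pm^\pi$ for every $\pi$.

**Step 5: dishonesty is costly.** For $p\in\{\mathbf u,\mu\}$, let $Q_p$ draw all states independently, from $p$ at $v_1,\dots,v_T$ and from $\mathbf u$ elsewhere. We claim that every policy satisfies

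$$\mathrm{gap}_\pm(\pi)\ge\zeta\,Q_p(\text{dishonest})+\epsilon\,\mathbb E_{Q_p}\big[\min\{1,Y\};\ \text{honest},\ b_{v_T}=\mp\big].\tag{7}$$

Let $j_0$ be the first index with $\delta_{j_0}\ne0$, and $j_0=\infty$ if there is none. Define a law $Q$ in three phases.

- Before step $v_{j_0}$, it follows $Q_p$.
- At step $v_{j_0}$, it uses $q$ if $\delta_{j_0}<0$, and the reversal of $q$ if $\delta_{j_0}>0$.
- Afterwards, it uses $\mathbf u$.

This is well defined because $\delta_1,\dots,\delta_j$ are known before $s_{v_j}$ is drawn.

In $\mathrm{Bet}^\circ$, the terms before $j_0$ vanish. Under $Q$, term $j_0$ has conditional mean $-c_0|\delta_{j_0}|\le-c_0$, and the later terms have conditional mean zero. By (6),

$$\gamma\,\mathbb E_Q\big[\mathrm{Bet}-(4NT+1)\mathrm{Viol}\big]\le-\zeta\,Q(j_0<\infty)-\gamma\,Q(\mathrm{Viol}>0)\le-\zeta\,Q(\text{dishonest}).$$

The last term of $r_\pm$ is never positive, so for an upper bound we may drop it on dishonest trajectories. Every honest trajectory has the same probability under $Q$ and $Q_p$. Now (4) gives (7).

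**Step 6: conclusion.** Add the two inequalities (7) with $p=\mu$. Using $\epsilon\le2\zeta$ and $dQ_\mu/dQ_{\mathbf u}\ge W$, we obtain

$$\mathrm{gap}_+(\pi)+\mathrm{gap}_-(\pi)\ge\epsilon\,\mathbb E_{Q_\mu}\min\{1,Y\}\ge\epsilon\,\mathbb E[W\min\{1,Y\}]=\epsilon\sqrt{R_K}\,J=:\Delta .$$

Next, $|r_+-r_-|$ equals $\epsilon\min\{1,Y\}$ on honest trajectories and is at most $\epsilon$ on all others. Also $\min\{1,Y\}^2\le\min\{Y,Y^2\}$. So (7) with $p=\mathbf u$ gives

$$\mathbb E^\pi(r_+-r_-)^2\le\epsilon^2\big(J+\mathrm{gap}_+(\pi)/\zeta\big).$$

Finally, $\epsilon^2KJ\le\zeta^2\le1/2$, so Lemma C.1 applies. The function $x/\sqrt{1+x}$ is increasing and $R_K\ge1$. Hence (5) gives

$$\frac{K\Delta}2=\frac{\zeta\sqrt{R_K}}2\cdot\frac{KJ}{\sqrt{1+KJ}}\ge\frac{\zeta R_K}{3Z},\qquad\frac\zeta{\epsilon^2}\ge KJ\ge\frac{R_K}Z .$$

One of the two instances therefore has expected regret at least $\zeta R_K/(3Z)$. Since $N=O(T^2\log(2T))$ for fixed $G$, this is at least $c_GR_K/(HT^5\log(2T))$. ∎

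## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Ayoub et al., 2020, Theorem 5, for binary responses).** Let $\mathcal F$ be a class of $[0,1]$-valued functions with supremum-norm covering number $N_\varepsilon$ at scale $\varepsilon$. Let $(x_j)$ be predictable, and let $o_j\in\{0,1\}$ have conditional mean $F^\star(x_j)$, where $F^\star\in\mathcal F$. Let $\hat F_t$ be the least-squares fit to the first $t$ observations. With probability at least $1-\delta$, for all $t$,

$$\sum_{j\le t}\big(\hat F_t(x_j)-F^\star(x_j)\big)^2\le2\log\frac{2N_\varepsilon}\delta+4t\varepsilon\Big(1+\frac12\sqrt{\log\frac{4t(t+1)}\delta}\Big).$$

**Lemma D.2 (Weissman et al., 2003).** Let $\hat p$ be the empirical law of $n$ independent draws from a law $p$ on $S$ points. Then $\Pr(\|\hat p-p\|_1\ge\varepsilon)\le2^Se^{-n\varepsilon^2/2}$.

**Lemma D.3 (Abbasi-Yadkori et al., 2011, Lemma 11).** Let $x_k\in\mathbb R^d$ satisfy $\|x_k\|_2\le b$, and let $\Sigma_k=c\,\mathrm{Id}+\sum_{j<k}x_jx_j^\top$ with $c>0$. Then

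$$\sum_{k\le K}\min\{1,\|x_k\|^2_{\Sigma_k^{-1}}\}\le2d\log\Big(1+\frac{Kb^2}{cd}\Big).$$
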